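\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Th}{Theorem}[section]
\newtheorem{theorem}[Th]{Theorem}
\newtheorem{proposition}[Th]{Proposition}
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{definition}[Th]{Definition}
\newtheorem{remark}[Th]{Remark}

\begin{document}
\title{The fastest safe ascent to the maximum entropy state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martin's algorithm climbs to the maximum entropy state of an observable
without overshooting it in the Bayesian order. We consider all memoryless
rules which never overshoot and which see only the current multiplier, the
target average, the two extreme outcomes and $r$ moments of the current
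state. One of them is fastest on every problem, and it is Scott continuous.
For a fixed number $n\geq4$ of outcomes and a fixed small relative error
$\eps$, its worst case number of steps is linear in the condition number
$\kappa$ if $r=1$, of order $\log^*\kappa$ if $r=2$ or $3$, and bounded if
$r\geq 4$. For each fixed $r\geq4$ and all $n\geq r$, the worst case over
all $\kappa$ is $\Theta(n+\log(1/\eps)/\log\log(1/\eps))$.
\end{abstract}

\section{Introduction}

A die with faces $a_1<\cdots<a_n$ is reported to have average $E$. The
maximum entropy principle~\cite{jaynes} gives face $i$ a probability
proportional to $e^{\lambda a_i}$, where the multiplier $\lambda$ is chosen
to make the average right. Martin~\cite{martin} showed that $\lambda$ can
always be found by iterating
\[I_f(x)=x-\frac{f(x)}{(a_n-a_1)^2},\qquad
f(x)=\frac{\sum_i a_ie^{xa_i}}{\sum_i e^{xa_i}}-E.\]
He also showed that the states visited from $x=0$ increase in the Bayesian
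order, and that their supremum is the least fixed point of a Scott
continuous map. So the calculation can be interrupted at any time, and the
state in hand is certain to lie below the answer. We call a rule with this
guarantee \emph{safe}.

The guarantee appears to be expensive. An ordinary die with $E=4.5$ has
$\lambda\approx0.371$, and $I_f(0)$ is only $0.04$. But $I_f$ knows little:
it sees $x$, $E$, $a_1$, $a_n$ and the mean of the current state. Suppose
that a rule sees $r$ moments in place of one. Is there a best safe rule? And
how many moments does it need before the number of steps can be bounded
without knowing the numbers written on the faces?

There is a best rule $J_r$. At every step of every problem, its state is
above that of any other safe rule using $r$ moments. The answer to the second
question is four. Assume $\lambda>0$, let $\kappa$ be a bound on the
condition number $(a_n-a_1)/(a_n-E)$, and put $L=\log(1/\eps)$, where
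$\eps\leq1/16$ is the relative error allowed in $a_n-E$. For fixed $r$, for
$n\geq\max\{r,4\}$, and for $\kappa$ large in terms of $r$, $n$ and $\eps$,
the worst case number of steps is
\[\begin{array}{ll}
\mbox{between }\kappa/144\mbox{ and }O(n\kappa L)&\mbox{if }r=1,\\[2pt]
\Theta(n+L+\log^*\kappa)&\mbox{if }r=2,3,\\[2pt]
\Theta(n+L/\log L)&\mbox{if }r\geq4.
\end{array}\]
Here $\log^*t$ is the number of times the logarithm must be applied to $t$ to
obtain a number at most $1$. Thus a second moment almost removes the
dependence on the data, a third changes only the constants, and a fourth
removes it altogether. No fixed number of further moments improves the order
of the worst case. The lower bounds concern safe rules that have no memory
and are not told $n$.

The construction of $J_r$ rests on a classical fact: among measures with
given moments, quadrature rules of Gauss type are extremal~\cite{ks}. This
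has been used to bound moment generating functions~\cite{bennett} and the
roots of equations from queueing and ruin theory~\cite{eckberg,bc}, and to
solve secular equations~\cite{gvm}. The rule $J_1$ is an instance of
generalized iterative scaling~\cite{dr}. The general complexity bounds we
know for maximum entropy problems allow several observables but depend on the
numerical data. Straszak and Vishnoi~\cite{sv} give bounds polynomial in the
bit size, and Barnfield, Burke, Friedlander and Hoheisel~\cite{bbfh} solve a
regularized problem in $O(\log(1/\eps))$ damped Newton steps, with constants
depending on the problem. Closest in spirit to our step counts are Radzik's
analysis of Newton's method~\cite{radzik}, from which we borrow an
inequality, and the work of Dadush and Ramachandran~\cite{dara}, who bound the
number of Newton steps for a different scalar equation by first computing a
good initial guess from the data. Our iteration always starts at the uniform
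state.

\section{Safe rules}

Let $\Delta^n$ be the set of probability vectors with $n$ entries, $\sigma$
the Shannon entropy, and $\langle a|p\rangle=\sum_ia_ip_i$. In the
\emph{Bayesian order}, $p\sqsubseteq p'$ means that some common permutation
makes both vectors decreasing and that then $p_ip'_{i+1}\leq p_{i+1}p'_i$ for
all $i<n$. The least element $\bot$ is the uniform state. Directed suprema
exist and are Euclidean limits, so a monotone map which is Euclidean
continuous is Scott continuous~\cite{cm,martin}.

A \emph{problem} consists of an observable $a_1<\cdots<a_n$, with any
$n\geq2$, and a number $E\in(a_1,a_n)$. Put
\[\gamma(x)_i=\frac{e^{xa_i}}{\sum_je^{xa_j}}.\]
There is a unique $\lambda$ with $\langle a|\gamma(\lambda)\rangle=E$, and
$\gamma(\lambda)$ is the maximum entropy state~\cite{martin}. The case
$\lambda=0$ is trivial, and passing to $(-a,-E)$ changes the sign of
$\lambda$. So we assume $\lambda>0$.

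Set $\gamma(\infty)=(0,\ldots,0,1)$. Then
$\gamma:[0,\infty]\rightarrow\Delta^n$ is a continuous order embedding.
Following Martin, let $\tau(p)\in[0,\infty]$ be the logarithm of the ratio of
the largest entry of $p$ to the second largest, divided by $a_n-a_{n-1}$. The
map $\tau$ is monotone and continuous, and $\tau(\gamma(x))=x$. Martin's
Scott continuous map is $\gamma\circ I_f\circ\tau$.

\begin{definition}\em An \emph{$r$-moment rule} is any real function $R$ of
$r+4$ real variables. On each problem it defines the map
\[I(x)=R\bigl(x,E,a_1,a_n,\langle a|\gamma(x)\rangle,\ldots,
\langle a^r|\gamma(x)\rangle\bigr),\]
where powers of $a$ are taken entrywise. The rule is \emph{safe} if for every
problem
\[0\leq x\leq\lambda\ \Rightarrow\ x\leq I(x)\leq\lambda.\]
\end{definition}

No regularity of $R$ is assumed. A rule is safe whenever $I$ is always a
monotone self-map of $[0,\infty)$ with least fixed point $\lambda$. Indeed,
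for $x\leq\lambda$ we then have $I(x)\leq I(\lambda)=\lambda$, while $I(x)<x$
would give a fixed point below $x$. In particular, $I_f$ is a safe
one-moment rule.

It is convenient to measure outcomes down from the top. Put
\[s_i=a_n-a_i,\qquad b=a_n-a_1,\qquad\theta=a_n-E,\]
and let $\mu_x$ be the measure on $[0,b]$ with mass $e^{-xs_i}$ at $s_i$. It
is $\gamma(x)$ scaled to have mass one at $0$. Its mean
$m(x)=a_n-\langle a|\gamma(x)\rangle$ decreases to $\theta$ as $x$ increases
to $\lambda$.

\begin{definition}\em Let $0<\eps\leq1/16$. A point $x\in[0,\lambda]$ is
\emph{$\eps$-accurate} if $m(x)\leq e^\eps\theta$. We write
$T_r(n,\kappa,\eps)$ for the least $T$ such that some safe $r$-moment rule
makes $I^T(0)$ $\eps$-accurate on every problem with at most $n$ outcomes and
$b/\theta\leq\kappa$.
\end{definition}

An accurate point also has nearly the right entropy:
\[\sigma\gamma(\lambda)\leq\sigma\gamma(x)\leq e^\eps\,\sigma\gamma(\lambda).\]
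To see this, note that $\sigma\gamma(x)=xm(x)+\log\mu_x[0,b]$ has derivative
$xm'(x)\leq0$. So the excess entropy is at most
$\lambda(m(x)-\theta)\leq(e^\eps-1)\lambda\theta$, and
$\lambda\theta\leq\sigma\gamma(\lambda)$.

\section{A die with fewer faces}

The plan is to replace $\mu_x$ by a measure with few atoms and the same $r$
moments, and to solve the problem for that measure. We start with estimates
valid for any measure.

Let $\mu$ be a finitely supported positive measure on $[0,b]$ with
$\mu\{0\}>0$ and mean greater than $\theta$. For $t\geq0$ define
\[Z_j=\int s^je^{-ts}\,d\mu,\qquad m=\frac{Z_1}{Z_0},\qquad
\rho=\frac{Z_2}{Z_1},\qquad\delta=\log\frac m\theta,\]
\[G=Z_1-\theta Z_0,\qquad H=-G'=Z_1(\rho-\theta).\]
The function $m$ decreases strictly to zero. Let $h(\mu)>0$ be the value of
$t$ at which $m=\theta$. With $g_h(s)=(s-\theta)e^{-hs}$ we have
\begin{equation}\label{sign}
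h\leq h(\mu)\ \Leftrightarrow\ \int g_h\,d\mu\geq0.
\end{equation}

\begin{lemma}\label{tilt}
On $[0,h(\mu))$ the functions $\rho,\delta,G,H$ are positive and
nonincreasing, and
\begin{equation}\label{gap}
-\delta'=\rho-m\geq\rho\,\mu\{0\}/Z_0.
\end{equation}
If $t_1$ is the least positive atom of $\mu$ and the functions are evaluated
at $t=0$, then
\[\max\left\{\frac\delta\rho,\frac GH\right\}\leq h(\mu)\leq
\frac{Z_0\,\delta}{\mu\{0\}\,t_1}.\]
\end{lemma}
\pf We have $Z_j'=-Z_{j+1}$. The Cauchy--Schwarz inequality gives
$Z_2^2\leq Z_1Z_3$, which is $\rho'\leq0$, and
$Z_1^2\leq(Z_0-\mu\{0\})Z_2$, which is the inequality in (\ref{gap}). Hence
$\rho>m>\theta$, and $H$ is a product of positive nonincreasing functions.
Both $\delta$ and $G$ vanish at $h(\mu)$. The bounds follow by integrating
$t_1\mu\{0\}/Z_0(0)\leq-\delta'\leq\rho(0)$ and $-G'\leq H(0)$.
\done

When no measure is named, these symbols refer to $\mu_x$ at $t=0$ and are
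regarded as functions of $x$. Note that $h(\mu_x)=\lambda-x$.

We use the following standard facts about quadrature~\cite{gautschi,ks}.
Given $k\geq0$ and a finitely supported positive measure $\zeta$, exactly one
positive measure with at most $k$ atoms has the same moments of orders less
than $2k$. This is the $k$-point \emph{Gauss rule} of $\zeta$, and its atoms
are called \emph{nodes}. If $\zeta$ has more than $k$ atoms, there are
exactly $k$ nodes, they lie strictly between the extreme atoms of $\zeta$,
and some atom of $\zeta$ lies strictly between any two of them. In that case
the nodes and their masses depend continuously on the moments.

For $x<\lambda$ define a measure $\nu_x$ on $[0,b]$ as follows.
\begin{itemize}
\item If $r=2k$, then $s\,d\nu_x$ is the $k$-point Gauss rule of
$s\,d\mu_x$, and the mass at $0$ is chosen to match $Z_0$.
\item If $r=2k+1$, then $s(b-s)\,d\nu_x$ is the $k$-point Gauss rule of
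$s(b-s)\,d\mu_x$, and the masses at $0$ and $b$ are chosen to match $Z_0$ and
$Z_1$.
\end{itemize}
These are the Radau and Lobatto rules. They are positive measures with the
same moments $Z_0,\ldots,Z_r$ as $\mu_x$.

Call a list $v_1,\ldots,v_r\in[0,b]$ \emph{admissible} if
\[\omega(s):=s\prod_{i=1}^r(v_i-s)\geq0\quad\mbox{on }[0,b].\]
Writing each node twice and filling the remaining places with $b$ gives an
admissible list whose $\omega$ vanishes on the support of $\nu_x$. We call it
the list of $\nu_x$. The next identity will give safety, monotonicity and an
error bound.

\begin{lemma}\label{interp}
Fix an admissible list of length $r\geq1$. Let $P_h$ be the polynomial of
degree at most $r$ that interpolates $g_h$ at $0,v_1,\ldots,v_r$, counting
multiplicities. Then for $h\geq0$,
\[e^{hs}P_h(s)=s-\theta-\omega(s)\int_0^hc(t)e^{ts}\,dt,\qquad
0\leq c(t)\leq(1+\theta t)\,t^{r-1}.\]
In particular, on $[0,b]$ we have $P_h\leq g_h$, and $e^{hs}P_h(s)$ is
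nonincreasing in $h$.
\end{lemma}
\pf For every $h$, the function $e^{hs}P_h(s)$ agrees with $s-\theta$ at the
interpolation points, counting multiplicities. Differentiating in $h$ shows
that the polynomial $\partial_hP_h+sP_h$ vanishes at these $r+1$ points. Its
degree is at most $r+1$, so it equals $-c(h)\omega$, where $(-1)^{r-1}c(h)$
is the coefficient of $s^r$ in $P_h$. Since $P_0=s-\theta$, integration gives
the identity. Now write
\[g_h(s)=-\theta+s\psi(s),\qquad\psi(s)=e^{-hs}+\theta\int_0^he^{-ts}\,dt.\]
The coefficient of $s^r$ in $P_h$ is the divided difference
$\psi[v_1,\ldots,v_r]$, which is $\psi^{(r-1)}(\xi)/(r-1)!$ for some
$\xi\geq0$. Finally,
$0\leq(-1)^{r-1}\psi^{(r-1)}(\xi)\leq(1+\theta h)h^{r-1}$.
\done

Using the list of $\nu_x$, we obtain the Markov--Krein type inequality
\begin{equation}\label{mk}
\int g_h\,d\nu_x=\int P_h\,d\nu_x=\int P_h\,d\mu_x\leq\int g_h\,d\mu_x.
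\end{equation}
Letting $h\rightarrow\infty$ shows that $\nu_x\{0\}\geq1$. So $h(\nu_x)$ is
defined.

\begin{definition}\em For $x<\lambda$, let
\[J_r(x)=x+h(\nu_x).\]
This construction does not use the sign of $x$ or $\lambda$. For $x>\lambda$
let $J_r(x)=-\tilde J_r(-x)$, where $\tilde J_r$ belongs to the problem
$(-a,-E)$. Let $J_r(\lambda)=\lambda$.
\end{definition}

For $r=1,2$ the measure $\nu_x$ has a single positive atom $t_1$, and
\[J_r(x)=x+\frac1{t_1}\log\frac{m(t_1-\theta)}{\theta(t_1-m)},\qquad
t_1=\left\{\begin{array}{ll}b&\mbox{if }r=1,\\ \rho&\mbox{if }r=2.
\end{array}\right.\]
For the die in the introduction, $J_1(0)\approx0.169$ and
$J_2(0)\approx0.308$. Evaluating $J_4$ means solving a quadratic and then an
equation with three terms, however large $n$ is.

\section{The fastest way up from bottom}

\begin{theorem}\label{scott}
For every $r\geq1$, $J_r$ is a safe $r$-moment rule. It is monotone and
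continuous, and $J_r^N(x)\rightarrow\lambda$ for all $x\in\reals$. With
$J_r(\infty):=\sup J_r$, the map
\[\phi_r=\gamma\circ J_r\circ\tau:\Delta^n\rightarrow\Delta^n\]
is Scott continuous, and its least fixed point is the maximum entropy state.
\end{theorem}
\pf The inputs of an $r$-moment rule determine the sign of $\lambda-x$, and
they determine $\nu_x$ up to a constant factor. So $J_r$ is such a rule. By
(\ref{sign}) and (\ref{mk}), $x<J_r(x)\leq\lambda$ for $x<\lambda$.
Symmetrically, $\lambda\leq J_r(x)<x$ for $x>\lambda$. This proves safety and
continuity at $\lambda$. Continuity elsewhere follows from that of $\nu_x$.
Every orbit is monotone and bounded, so it converges to the only fixed point.

To prove that $J_r$ is monotone, it suffices by symmetry to treat
$x<x'<\lambda$. Put $h=h(\nu_x)$ and $h'=x+h-x'$. We must show
$h'\leq h(\nu_{x'})$, and may assume $h'>0$. Form both $P_h$ and $P_{h'}$
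from the list of $\nu_x$. Since $h'<h$ and $x'+h'=x+h$, Lemma~\ref{interp}
gives $e^{-xs}P_h(s)\leq e^{-x's}P_{h'}(s)$ on $[0,b]$. Therefore
\[0=\int P_h\,d\mu_x\leq\int P_{h'}\,d\mu_{x'}
=\int P_{h'}\,d\nu_{x'}\leq\int g_{h'}\,d\nu_{x'},\]
and (\ref{sign}) applies.

It follows that $\phi_r$ is monotone and Euclidean continuous, hence Scott
continuous. Its least fixed point is the supremum of the states
$\phi_r^N(\bot)=\gamma(J_r^N(0))$, which is $\gamma(\lambda)$.
\done

We record an error bound. Let $x<\lambda$ and $h=h(\nu_x)$, and take
\emph{any} admissible list of length $\ell$, where $1\leq\ell\leq r$. Then
$\int P_h\,d\mu_x=\int P_h\,d\nu_x\leq0$, so
$G(x+h)\leq\int(g_h-P_h)\,d\mu_x$. If $\theta h\leq1$, Lemma~\ref{interp}
turns this into
\begin{equation}\label{error}
G(x+h)\leq2h^{\ell-1}\int\omega(s)\min\{h,1/s\}\,d\mu_x.
\end{equation}
Since $G(x+h)\geq H(\lambda)(\lambda-x-h)$ and $H(\lambda)>0$, the case
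$\ell=r$ shows that $J_r$ converges with order at least $r$.

\begin{theorem}\label{best}
If $I$ is a safe $r$-moment rule, then on every problem $I\leq J_r$ on
$[0,\lambda]$, and
\[\gamma(I^N(0))\sqsubseteq\phi_r^N(\bot)\quad\mbox{for all }N\geq0.\]
\end{theorem}
\pf The second statement follows from the first by induction, because $J_r$
is monotone. For the first, fix $0\leq x<\lambda$. If $\nu_x=\mu_x$, then
$J_r(x)=\lambda$ and we are done. Otherwise the measure whose Gauss rule we
took has more than $k$ atoms, which implies $2n-2>r$.

We cannot test $I$ on $\nu_x$ itself, since its masses need not be those of a
Gibbs state. We construct observables that imitate it. Let
\[\Phi(s)=e^{-xs}\,(s^j-Z_j/Z_0)_{j=1}^r\in\reals^r.\]
Suppose $X\subseteq[0,b]$ is a finite set containing $0$ and $b$, with
$\sum_{s\in X}\Phi(s)=0$. Let $\mu^X$ put mass $e^{-xs}$ at each $s\in X$.
The problem with outcomes $a_n-s$ ($s\in X$) and average $E$ gives the rule
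the same input at $x$ as our problem does. Its multiplier is
$x+h(\mu^X)>x$. By safety, $I(x)\leq x+h(\mu^X)$. In view of (\ref{sign}),
it is enough to find such sets $X$ for which multiples of $\mu^X$ converge
weakly to $\nu_x$.

The origin is interior to the convex hull of $\Phi([0,b])$. If it were not,
some nonzero polynomial of degree at most $r$ would be nonnegative on $[0,b]$
and have $\mu_x$-integral zero. It would then have at least $2n-2$ zeros,
counting multiplicities, which is too many. So there is a finite set
$F\subseteq[0,b]$ such that every vector is a nonnegative combination of
$\Phi(F)$. We include in $F$ the points $0$, $b$ and the support of $\nu_x$.

No nontrivial combination of the components of $\Phi$ is constant. We can
therefore choose $y_1,\ldots,y_r\in(0,b)\setminus F$ with
$\Phi'(y_1),\ldots,\Phi'(y_r)$ linearly independent. Let $\zeta$ be a
positive measure on $F\cup\{y_1,\ldots,y_r\}$ with mass one at each $y_j$ and
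$\int\Phi\,d\zeta=0$. For $\eta>0$, the measure $\xi=e^{xs}\nu_x+\eta\zeta$
also satisfies $\int\Phi\,d\xi=0$.

For large $M$, replace each $s\in F\cup\{y_1,\ldots,y_r\}$ by a group of
$\lfloor M\xi\{s\}\rfloor+1$ distinct points of $[0,b]$ within $1/M$ of $s$,
one of them $s$ itself. Translate the group at $y_j$ by a small amount $d_j$,
and let $X$ be the union of the groups. As $M\rightarrow\infty$,
\[\frac1M\sum_{s\in X}\Phi(s)\ \longrightarrow\
\eta\sum_{j=1}^r\bigl(\Phi(y_j+d_j)-\Phi(y_j)\bigr)\]
in $C^1$, as a function of $d$ near $0$. The limit has a nondegenerate zero
at $d=0$. By the inverse function theorem the left side has a zero for all
large $M$, and this zero tends to $0$. For the resulting sets,
$\mu^X/M\rightarrow\nu_x+\eta e^{-xs}\zeta$ weakly. Now let
$\eta\rightarrow0$.
\done

Thus $T_r$ is the worst case number of steps of $J_r$. Clearly
$T_{r+1}\leq T_r$.

\begin{remark}\em Martin asks about Newton's method. Applied to $G$, which is
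his equation normalized so that $a_n=0$, it takes the step $G/H$. By
Lemma~\ref{tilt} this is a safe two-moment rule. So it converges from $\bot$,
but it is never ahead of $J_2$.
\end{remark}

\section{Counting the steps}

Fix a problem with $n$ outcomes and $b/\theta\leq\kappa$, and put
$L=\log(1/\eps)$. An \emph{iterate} is a point $x=J_r^N(0)$ which is not yet
accurate, so that $\delta>\eps$. We write $h=J_r(x)-x$, and a subscript $+$
denotes a value at $x_+=J_r(x)$. The constants in this section are absolute.
Since $x\geq0$, we have $1\leq Z_0\leq n$, and (\ref{gap}) gives
\[Z_2/n\leq H\leq Z_2.\]

One moment is quickly dealt with. Lemma~\ref{tilt}, applied to $\nu_x$, gives
$h\geq\delta/b\geq(1-e^{-\delta})/b$. Also
$(e^{-\delta})'=\theta(\rho-m)/m\geq\theta/n$ by (\ref{gap}). So each step
multiplies $1-e^{-\delta}$ by at most $1-1/(n\kappa)$, and
\begin{equation}\label{one}
T_1\leq1+n\kappa\log(2/\eps).
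\end{equation}

For the rest of the section, $r$ is $2$ or $4$. Lemma~\ref{tilt} now gives
$h\geq\delta/\rho$ and $h\geq G/H$. As $H$ is nonincreasing,
$hH_+\leq G-G_+$. Hence $G_+/G+H_+/H\leq1$, and we obtain Radzik's
inequality~\cite{radzik}
\begin{equation}\label{radzik}
G_+H_+\leq GH/4.
\end{equation}
This is useful only where $GH$ has a controlled range, so we need to keep
track of the scale at which the iteration is working.

The points $1/s_i$, for $s_i>0$, cut $[0,\infty)$ into $n$ \emph{windows}
$[1/w,1/u)$, where $u<w$ are consecutive values of $s_i$. The first window is
$[0,1/b)$; it has $u=b$ and no $w$. The last has $u=0$. For $x$ in a window,
the atom $u$ has mass at least $1/e$, so
\begin{equation}\label{small}
u\leq3nm=3ne^\delta\theta.
\end{equation}
Let $B_j$ be the contribution to $Z_j$ of the atoms $s\geq w$. It is zero in
the first window. Outside the first window, put
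\[z=xw\geq1,\qquad q=w/\rho.\]
The atoms $s\geq w$ behave like a narrow cluster at $w$:

\begin{lemma}\label{cluster}
Let $A=C_0\log n$, with $C_0$ a sufficiently large constant. Outside the
first window, for $j=1,2,3$,
\[\int_{s\geq w}s^j(s-w)^2\,d\mu_x\leq(Aw/z)^2B_j
\quad\mbox{and}\quad Z_{j+1}\leq w(1+A/z)Z_j.\]
\end{lemma}
\pf For an atom $s\geq w$ put $t=x(s-w)$. Then $s/w\leq1+t$, so
$s^je^{-xs}\leq(1+t)^3e^{-t}B_j$. Splitting at $t=A/2$,
\[\int_{s\geq w}s^jt^2\,d\mu_x\leq
\Bigl(A^2/4+n\sup_{t\geq A/2}t^2(1+t)^3e^{-t}\Bigr)B_j\leq A^2B_j.\]
This is the first inequality. By Cauchy--Schwarz it gives
$B_{j+1}-wB_j\leq(Aw/z)B_j$. The remaining atoms are smaller than $w$, so the
second inequality follows.
\done

Call $x$ \emph{blocked} if $\rho>2u$. This never happens in the first window.
At a blocked point $Z_2-B_2\leq uZ_1<Z_2/2$, so the cluster supplies most of
the second moment. Suppose $x$ and $x_+$ are blocked and lie in the same
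window. Then $Z_{2,+}\leq2B_{2,+}\leq2e^{-hw}Z_2$, while
$Z_{1,+}\geq e^{\delta_+-\delta}Z_1/n$. Together with $h\geq\delta/\rho$,
this gives
\begin{equation}\label{tower}
q_+\geq\frac q{2n}\,e^{hw-\delta+\delta_+},\qquad hw\geq\delta q.
\end{equation}
Let $D=C_1n$, where the constant $C_1$ is sufficiently large in terms of
$C_0$. The next lemma contains the difference between two moments and four.

\begin{lemma}\label{escape}
Let $0<\eta\leq1$ and write $y=\eta q$. Consider a run of consecutive blocked
iterates in one window, all with $\delta\geq\eta$, the first of which has
$y=y_0\geq D$. Its length is at most
\[1+\log^*(w/\theta)-\log^*y_0.\]
If $r=4$, its length is at most two.
\end{lemma}
\pf Since $\rho$ is nonincreasing, $q\geq y\geq D$ throughout the run. From
$hw\geq\delta q$ we get $hw-\delta\geq y-1$ and $hw-\delta\geq hw/2$. So
within the run, (\ref{tower}) yields
\begin{equation}\label{grow}
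y_+\geq\max\{e^y,e^{hw/2}\}.
\end{equation}
As $y\leq q<w/\theta$, the first claim follows.

Now let $r=4$. For $s\geq0$,
\[1-e^{-hs}\leq2s/w+4hs(1-s/w)^2,\]
because the first term is at least $1$ when $s\geq w/2$, and the second is at
least $hs$ otherwise. Also $G=\int(s-\theta)(1-e^{-hs})\,d\nu_x$ by the
definition of $h$. Since $\nu_x$ and $\mu_x$ share four moments,
\begin{equation}\label{four}
G\leq\frac{2Z_2}w+4h\int s^2(1-s/w)^2\,d\mu_x.
\end{equation}
Here $G=Z_1(1-e^{-\delta})\geq\eta Z_1/2$ and
$2Z_2/w=2Z_1/q\leq\eta Z_1/4$. By Lemma~\ref{cluster}, the integral is at
most $Z_1(u+\rho A^2/z^2)$. Hence
\[hw\geq\frac1{32}\min\left\{\frac{\eta w}u,\frac{yz^2}{A^2}\right\}.\]
Suppose $x$ and $x_+$ are both in the run. If the minimum were the first
term, then (\ref{grow}) and the fact that $x_+$ is blocked would give
$y_+<\eta w/(2u)\leq32\log y_+$. This is false for $y_+\geq D$. So the
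minimum is the second term, and $hw\geq z$. We also have $hw\geq\delta$ and
$hw\geq y\geq\log n$. Since $we^{-z}\leq Z_1\leq ne^\delta\theta$,
\[w/\theta\leq e^{3hw}\leq y_+^6<e^{y_+}.\]
By (\ref{grow}), a further member of the run would have $y>w/\theta$, which
is impossible.
\done

\begin{proposition}\label{upper}
$T_2=O(n+L+\log^*\kappa)$ and $T_4=O(n+L)$.
\end{proposition}
\pf We first count the iterates with $\delta\geq D$ in a single window. One
that is not blocked has $h\geq\delta/\rho\geq1/u$, so it is the last in the
window. Suppose at least three are blocked, and label the first three
$0,1,2$. Lemma~\ref{cluster} gives $q\geq1/(1+A/z)$, so $q\geq1/(1+A)$ and
$q\geq1-A/z$. Hence $z_1\geq h_0w\geq\delta_1/(1+A)$, and
\[h_1w-\delta_1\geq\delta_1(q_1-1)\geq-A\delta_1/z_1\geq-A(1+A).\]
By (\ref{tower}) and the choice of $D$,
\[q_2\geq\frac{e^{\delta_2-A(1+A)}}{2n(1+A)}\geq e^{\delta_2/2}\geq D.\]
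By (\ref{small}), $u/\theta\leq e^{2\delta_2}\leq q_2^4\leq e^{q_2}$, so
$\log^*q_2\geq\log^*(u/\theta)-1$. Lemma~\ref{escape} with $\eta=1$ now shows
that the window contains at most
\[5+\log^*(w/\theta)-\log^*(u/\theta)\]
of these iterates, and at most $5$ if $r=4$. The first window contains at
most one. The sum over windows telescopes. So at most $5n+\log^*\kappa$
iterates have $\delta\geq D$, and at most $5n$ if $r=4$.

The other iterates have $\eps<\delta<D$. Put $U=3ne^D\theta$, so that
$u\leq U$ by (\ref{small}). An iterate with $\rho>2(1+A)U$ is blocked and has
$w\geq\rho/(1+A)>U\geq u$. All such iterates therefore lie in one window.
Since $\rho$ is nonincreasing, the iterates with $\delta<D$ form three
consecutive runs, possibly empty:
\begin{enumerate}
\item[(a)] those with $\rho>2(1+A)U$ and $q<D/\eps$;
\item[(b)] those with $\rho>2(1+A)U$ and $q\geq D/\eps$;
\item[(c)] those with $\rho\leq2(1+A)U$.
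\end{enumerate}
By Lemma~\ref{escape} with $\eta=\eps$, run (b) has length at most
$1+\log^*\kappa$, and at most two if $r=4$. On each of (a) and (c), $\rho$
varies by a factor $e^{O(n+L)}$, because $q\geq1/(1+A)$ and $\rho>\theta$.
Moreover,
\[\eps\theta\leq G\leq ne^D\theta,\qquad
\theta\rho/n\leq H\leq ne^D\theta\rho.\]
So $GH$ also varies by a factor $e^{O(n+L)}$ on each of these runs. By
(\ref{radzik}), their lengths are $O(n+L)$.
\done

\begin{remark}\em The bound $O(n+L)$ does not require solving a
transcendental equation. Besides safety, its proof used only
$h\geq\delta/\rho$, $h\geq G/H$ and (\ref{four}), and the step of $J_4$
satisfies (\ref{four}) for every $w>0$. The least $h$ satisfying all these
inequalities therefore defines a safe four-moment rule with the same bound.
Computing it takes a logarithm and the maximization of a linear function of
$1/w$ divided by a quadratic one.
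\end{remark}

For $J_4$ itself we can save a further logarithm.

\begin{proposition}\label{upperfour}
$T_4=O(n+L/\log L)$.
\end{proposition}
\pf By Proposition~\ref{upper} we may assume that $L$ is large and $n\leq L$.
Then $A=O(\log L)$. The same proposition shows that only $O(n+L^{0.9})$
iterates have $\delta>\exp(-L^{0.9})$. Call one of the remaining iterates
\emph{fast} if $G_+H_+\leq L^{-0.1}GH$, and \emph{slow} otherwise. Since $GH$
varies by a factor $e^{O(L)}$ on runs (a) and (c), and (b) has length at most
two, there are $O(L/\log L)$ fast iterates. There are only $n$ windows, so it
suffices to show that two consecutive iterates in the same window cannot both
be slow.

Let $x$ be slow. Then $G_+>L^{-0.1}G$ and
$H_+>L^{-0.1}H\geq L^{-1.1}Z_2$. From $hH_+\leq G$ we get
\begin{equation}\label{slow}
hZ_2\leq L^{1.1}G\leq L^{1.2}G_+.
\end{equation}
Since $G\leq\delta Z_1$, it follows that $h\rho\leq L^{1.1}\exp(-L^{0.9})$.
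In particular $h\theta\leq1$, and $hu\leq L^{-3}$ by (\ref{small}).

Apply (\ref{error}) with the list $0,0$. This gives
$G_+\leq2h(huZ_2+B_2)$, and so by (\ref{slow}),
\begin{equation}\label{visible}
B_2\geq L^{-2}Z_2\quad\mbox{at every slow iterate}.
\end{equation}
Thus $x$ is not in the first window. Apply (\ref{error}) again, with the list
$0,0,w,w$. By Lemma~\ref{cluster},
\[G_+\leq2h^4\bigl(uw^2+A^2(1+A)w^3/z^2\bigr)Z_2,\]
and so by (\ref{slow}),
\begin{equation}\label{boot}
L^{-1.2}\leq2L^{-3}(hw)^2+2A^2(1+A)(hw)^3/z^2.
\end{equation}
Since $z\geq1$, this forces $hw\geq1/L$. Hence
$q=hw/(h\rho)\geq L^{-2.1}\exp(L^{0.9})$. But
$w^2e^{-z}\leq Z_2\leq n\rho^2$, so $e^z\geq q^2/n$ and $z\geq L^{0.9}$. With
this better bound on $z$, (\ref{boot}) forces $hw\geq L^{0.1}$. If $x_+$ is
in the same window, then, using $Z_{2,+}\geq H_+\geq L^{-1.1}Z_2$,
\[B_{2,+}\leq e^{-hw}Z_2\leq L^{1.1}\exp(-L^{0.1})Z_{2,+}<L^{-2}Z_{2,+}.\]
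By (\ref{visible}), $x_+$ is not slow.
\done

\section{Three bad dice}

By Theorem~\ref{best}, a problem that is slow for $J_r$ is slow for every
safe $r$-moment rule. We describe problems by the values $s_i$ and $\theta$.
Let $t_1<t_2<\cdots$ be the positive atoms of $\nu_x$. For
$0\leq x<\lambda$, Lemma~\ref{tilt} and $\nu_x\{0\}\geq1$ give
\begin{equation}\label{short}
h\leq n\delta/t_1.
\end{equation}
When $r=2k$ and $n>k$, put $\pi(s)=\prod_{i=2}^k(1-s/t_i)$. Since $\nu_x$ and
$\mu_x$ share $2k$ moments,
\begin{equation}\label{node}
t_1\,\nu_x\{t_1\}\,\pi(t_1)^2=\int s\pi^2\,d\mu_x,\qquad
t_1=\frac{\int s^2\pi^2\,d\mu_x}{\int s\pi^2\,d\mu_x}.
\end{equation}

The first die has its faces on widely separated scales. With $2k$ moments a
safe rule can pass only $k$ scales at a time.

\begin{proposition}\label{lowern}
If $n>k\geq1$ and $\kappa$ is large in terms of $n$ and $k$, then
$T_{2k}\geq(n-1)/k$.
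\end{proposition}
\pf Take the values $0$ and $M^{-i}$ for $0\leq i\leq n-2$, and let
$\theta=M^{2-n}/(4n)$. Choose $M\geq2$ so large that
$nk4^k\log(1/\theta)\leq M/2$. For $0\leq x\leq M^{n-2}$ we have
$m\geq M^{2-n}/(en)$, so $\delta\geq\log(4/e)>\eps$.

Suppose $0\leq x\leq M^j$, where $0\leq j\leq n-1-k$. The $k$ atoms
$M^{-j},\ldots,M^{-j-k+1}$ each have mass at least $1/e$. Let $d$ be the
least of them, and let $S$ be the sum of $\pi^2$ over them. Their Lagrange
basis polynomials are bounded in absolute value by $2^{k-1}$ on $[0,d]$, so
$\pi^2\leq k4^{k-1}S$ there. The atoms below $d$ add up to at most $d$. Hence
\[\int_{s<d}s\pi^2\,d\mu_x\leq k4^{k-1}dS\leq
ek4^{k-1}\int_{s\geq d}s\pi^2\,d\mu_x.\]
By (\ref{node}), $t_1\geq d/(1+ek4^{k-1})\geq d/(k4^k)$. Since
$\delta\leq\log(1/\theta)$, (\ref{short}) gives $h\leq M^{j+k}/2$, so
$x_+\leq M^{j+k}$. By induction, $J_{2k}^N(0)\leq M^{Nk}$ whenever
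$Nk\leq n-2$, and such a point is not accurate.
\done

The other two dice have values $0$ and $u$, where now $0<u\leq\eps^2$ is a
parameter, and all their other values lie in $[1,2]$. For both we take
\[\theta=(1-4\eps)u/2,\]
so that $b/\theta\leq6/u$. Discarding the large atoms lowers the mean, so for
$x\geq0$,
\[m\geq\frac u{1+e^{xu}}\geq\frac u2\left(1-\frac{xu}2\right).\]
As $e^\eps(1-4\eps)\leq1-2\eps$, every accurate point, including $\lambda$,
has $x\geq4\eps/u$. Write $x=\log(1/u)+y$. Since
$\log(1/u)\leq2u^{-1/2}\leq2\eps/u$, accuracy requires
\begin{equation}\label{far}
y\geq2\eps/u\geq2u^{-1/2}\geq2/\eps.
\end{equation}
Because $J_r$ is monotone, moving the starting point to the right cannot
increase the number of steps. We may therefore start at any convenient
$y\geq0$ below this bound.

\begin{proposition}\label{lowerkappa}
If $n\geq4$ and $\kappa\geq6/\eps^2$, then $T_1\geq\kappa/144$ and
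$T_3=\Omega(L+\log^*\kappa)$.
\end{proposition}
\pf Take the values $0,u,1,2$ with $u=6/\kappa$. For $y\geq0$ we have
$m\leq u/2+3e^{-x}=(1+6e^{-y})u/2$, so $\delta\leq6(e^{-y}+\eps)$.

For $r=1$ we have $t_1=2$, and (\ref{short}) gives $h\leq24\eps$ when
$y\geq L$. Since $L\leq\eps/u$, going from $y=L$ to $y=2\eps/u$ takes at
least $1/(24u)=\kappa/144$ steps.

For $r=3$ and $y\geq0$,
\[t_1=\frac{\int s^2(2-s)\,d\mu_x}{\int s(2-s)\,d\mu_x}
\geq\frac{e^{-x}}{e^{-x}+2u}\geq\frac{e^{-y}}3,\]
so (\ref{short}) gives
\[y_+\leq y+72(1+\eps e^y).\]
Going from $y=0$ to $y=L$ thus takes at least $L/144$ steps. Also
$y_+\leq\exp(\exp y)$ for $y\geq2$, so going from $y=2$ to $y=2u^{-1/2}$
takes $\Omega(\log^*\kappa)$ steps. By (\ref{far}), both are lower bounds for
$T_3$.
\done

Four moments are enough to recognize the isolated face at $1$. The last die
splits that face into a cluster which they cannot quite resolve.

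\begin{proposition}\label{lowereps}
Let $k\geq2$, $n\geq k+2$ and $\kappa\geq6/\eps^2$. If $L$ is large in terms
of $k$, then
\[T_{2k}\geq\frac L{4(2k+1)\log L}.\]
\end{proposition}
\pf Take the values $0$, $u=\eps^2$ and $1+j/L$ for $0\leq j<k$. By
(\ref{far}) it is enough to show that $h\leq h_0:=(2k+1)\log L$ whenever
$L/4\leq y\leq L/2$. In this range $x\leq3L$ and $e^{-x}=ue^{-y}$.

We have $t_1>u$, and some atom of $\mu_x$ lies strictly between $t_1$ and
$t_2$. So $t_2>1$, and $|\pi|\leq1$ on $[0,2]$. Let $\alpha$ and $\beta$ be
the contributions to $\int s\pi^2\,d\mu_x$ of the atom $u$ and of the $k$
large atoms. Since $\pi(0)=1$, Lagrange interpolation shows that
$|\pi|\geq k^{-1}(2L)^{1-k}$ at one of the large atoms. Each large atom has
mass between $e^{-x-3k}$ and $e^{-x}$. For large $L$, therefore,
\[u/2\leq\alpha\leq u,\qquad
2L^{-2k}ue^{-y}\leq\beta\leq2kue^{-y}\leq u.\]
By (\ref{node}), $\beta/(\alpha+\beta)\leq t_1\leq u+4\beta/u$. Hence
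\[\eps\leq L^{-2k}e^{-y}\leq t_1\leq9k\eps^{1/4},\qquad
\alpha+\beta\leq u/(1-t_1).\]
As $\pi(t_1)\geq(1-t_1)^{k-1}$, the first equation in (\ref{node}) gives
\[t_1\nu_x\{t_1\}\leq u(1-t_1)^{-2k}\leq ue^{4kt_1}.\]
The other nodes exceed $1$, and
$Z_2\leq u^2+4kue^{-y}\leq5kL^{2k}ut_1$. So for large $L$,
\[\int se^{-h_0s}\,d\nu_x\leq ue^{-(h_0-4k)t_1}+e^{-h_0}Z_2
\leq u(1-6t_1)+ut_1\leq u(1-5\eps).\]
On the other hand $Z_1\leq2u$, so
\[\int e^{-h_0s}\,d\nu_x\geq Z_0-h_0Z_1\geq2-xu-2h_0u\geq2(1-\eps).\]
The ratio of these two integrals is less than $(1-4\eps)u/2=\theta$. Thus
$h(\nu_x)\leq h_0$.
\done

We can now put the two sides together.

\begin{theorem}\label{main}
Fix $r\geq1$. Let $n\geq\max\{r,4\}$, $0<\eps\leq1/16$ and $L=\log(1/\eps)$.
For all $\kappa$ sufficiently large in terms of $r$, $n$ and $\eps$:
\begin{enumerate}
\item[{\rm(i)}] if $r=1$, then
$\kappa/144\leq T_r(n,\kappa,\eps)\leq1+n\kappa\log(2/\eps)$;
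\item[{\rm(ii)}] if $r=2$ or $3$, then
$T_r(n,\kappa,\eps)=\Theta(n+L+\log^*\kappa)$;
\item[{\rm(iii)}] if $r\geq4$, then
$T_r(n,\kappa,\eps)=\Theta(n+L/\log L)$.
\end{enumerate}
The upper bounds hold for all $\kappa$, with absolute constants, and are
attained by the Scott continuous maps $\phi_r$. The constants in the lower
bounds depend only on $r$.
\end{theorem}
\pf Recall that $T_{r+1}\leq T_r$. The upper bounds follow from (\ref{one})
and Propositions~\ref{upper} and~\ref{upperfour}. For the lower bounds, take
$k=\lceil r/2\rceil$ and use the largest of the applicable estimates in
Propositions~\ref{lowern}, \ref{lowerkappa} and~\ref{lowereps}. When $L$ is
too small for the last of these, $L/\log L$ is bounded in terms of $r$, and
Proposition~\ref{lowern} suffices.
\done

\section{Odds and ends}

The extremal property (\ref{mk}) of quadrature is classical, inequality
(\ref{radzik}) is Radzik's, and the passage from multipliers to states by way
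of $\tau$ is Martin's. What we believe to be new is that the longest safe
step defines a Scott continuous map which dominates all other safe rules, and
the step counts of Theorem~\ref{main}, in particular the threshold at four
moments.

We have counted steps in exact real arithmetic, and we make no claim about
rounding errors or bit complexity. The lower bounds do not apply to methods
such as bisection, which overshoot and remember. Three questions remain.

\begin{enumerate}
\item[(i)] Our bounds are sharp for fixed $r\geq2$. If $r$ grows, can the
term $n$ in the upper bound be reduced to $n/r$, as
Proposition~\ref{lowern} allows?
\item[(ii)] A rule that remembers its previous input has two moments of each
of two states. Is that as good as four moments of one state?
\item[(iii)] The upper bounds use the uniform starting state: the top outcome
always has probability at least $1/n$, and the weights in
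Lemma~\ref{cluster} decay exponentially. What replaces Theorem~\ref{main}
when entropy is measured relative to an arbitrary prior?
\end{enumerate}

\end{document}
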